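Claude

*Autonomous unpublished manuscript*

UDC 519.816

# A SHORT PROOF OF TAMM'S THEOREM ON BIASED ESTIMATES OF THE GOAL FUNCTION, WITH A NECESSARY CORRECTION

In stochastic programming a goal function $H(x)$, $x\in R^n$, is often available only through a random estimate $h(x,\xi)$. Some natural estimates, such as kernel estimates of probability functions, are biased. One then asks how likely it is that $h(\cdot,\xi)$ has a local minimizer near a given local minimizer of $H$.

The unbiased case was treated by Tamm in [1]. In [2] she allowed a small bias, assuming a nondegenerate minimum and a Lipschitz Hessian, and obtained bounds involving only second moments. Her proof rewrites the stationarity conditions as operator equations and solves them by a refinement of a lemma of Polyak [3], whose proof is omitted. It then checks that the stationary points are minima and combines three Tchebycheff inequalities. Related bounds for M-estimators are derived in [4] from the Banach fixed point theorem and a theorem of Newton–Kantorovich type. We know of no other proof of the theorem of [2].

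The proof below uses the existence of a minimum on a closed ball and one application of Markov's inequality. Each of the three statements of the theorem then comes down to choosing the radius of the ball. No operator equation, fixed point theorem, inverse Hessian or separate test for a minimum is needed.

Both tools are classical. Trapping an extremum in a ball is the Cramér-type consistency argument of likelihood theory [5, Ch. 6]. The radius in statement 1) is that of Kantorovich's theorem, whose hypotheses are known to imply boundary conditions for the existence of a zero [6]. Markov's inequality for a quadratic form is the usual source of multivariate Tchebycheff inequalities [7].

The theorem cannot be proved exactly as printed in [2], because in that form it is false. We correct three misprints from the proof given there, and we state two assumptions which that proof uses tacitly: $h$ is smooth on the whole ball considered, and a certain threshold is positive. Statements 1) and 3) are then proved in full, slightly strengthened. Statement 2) still has a counterexample. We prove it with the printed constants in the two cases to which the argument of [2] applies. We also prove it in all cases with one term multiplied by a factor that is at most 2 and cannot be improved in general. Every change is justified after the proof.

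As in [2], differentiation and expectation are assumed to commute, and functions of $\xi$ are assumed measurable. Norms are the Euclidean norm and its operator norm. For a symmetric matrix, $A\geqslant\beta I$ means that all its eigenvalues are at least $\beta$.

**Lemma.** *Let $f$ be twice differentiable, with Hessian Lipschitz with constant $L$, in a neighbourhood of the ball $\|x-z\|\leqslant t$, $t>0$. If $f''(z)\geqslant\beta I$ and*

$$\frac{\|f'(z)\|}{t}+\frac{Lt}{2}<\beta,$$

*then $f$ has a local minimizer in the open ball $\|x-z\|<t$.*

**Proof.** For every unit vector $u$,

$$u^{\mathrm T}f'(z+tu)=u^{\mathrm T}f'(z)+\int_0^t u^{\mathrm T}f''(z+su)u\,ds\geqslant-\|f'(z)\|+\beta t-\frac{Lt^2}{2}>0 .$$

So $f$ decreases when one moves radially inwards from any boundary point. Its minimum on the closed ball is therefore attained in the interior. ∎

Put $F(x)=Eh(x,\xi)$ and consider the problems

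$$\min_{x\in R^n}H(x),\tag{1}$$

$$\min_{x\in R^n}h(x,\xi),\tag{2}$$

$$\min_{x\in R^n}F(x).\tag{3}$$

A solution always means a local solution. The conditions are as follows.

1. The point $x^*$ is a solution of (1).
2. $H$ is twice differentiable at $x^*$.
3. $H''(x^*)\geqslant mI$ with $m>0$.
4. For almost every $\xi$, the Hessian $h''_{xx}(\cdot,\xi)$ exists in $U=\{x\mid\|x-x^*\|<\delta\}$ and is Lipschitz there with a constant $c(\xi)$. This constant has finite mean $\bar c>0$ and finite variance $\sigma_c$.
5. For $x\in U$, both $h'_x(x,\xi)$ and $h''_{xx}(x,\xi)$ have finite second moments.
6. $\|F''(x^*)-H''(x^*)\|\leqslant\delta_1<m$. With $\mu=m-\delta_1$ and $b=\|F'(x^*)-H'(x^*)\|$, we have $b\leqslant\mu^2/(4\bar c)$ and $\delta\geqslant\mu/\bar c$.

**Theorem.** *Assume conditions 1–6, and let $0<\delta_2<\mu$, $\delta_3>0$.*

1) *Problem (3) has exactly one solution $\bar x$ in the ball $B=\{x\mid\|x-x^*\|<\mu/\bar c\}$, and*

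$$\|\bar x-x^*\|\leqslant r=\frac{2b}{\mu\left(1+\sqrt{1-2\bar cb/\mu^2}\right)} .$$

*The least eigenvalue $\ell$ of $F''(\bar x)$ is at least $\mu/\sqrt2$.*

2) *Put $V_1=E\|h'_x(\bar x,\xi)-F'(\bar x)\|^2$ and $V_2=E\|h''_{xx}(\bar x,\xi)-F''(\bar x)\|^2$. Problem (2) has a solution $x^*(\xi)$ with probability at least*

$$p(\kappa)=1-\frac{\kappa V_2}{\delta_2^2}-\frac{\sigma_c}{\delta_3^2}-\frac{16V_1(\bar c+\delta_3)^2}{(\mu-\delta_2)^4},$$

*where $\kappa=\mu^2/\ell^2\leqslant2$. If $\ell\geqslant\mu$ or $\delta_2\leqslant\mu/2$, one may take $\kappa=1$.*

3) *If $0<\varepsilon<\mu/\bar c$, $\;b\leqslant\varepsilon\mu/2-\varepsilon^2\bar c/4$ and $\varepsilon(\bar c+\delta_3)<2(\mu-\delta_2)$, then (2) has a solution satisfying $\|x^*(\xi)-x^*\|\leqslant\varepsilon$ with probability at least*

$$1-\frac{V_2}{\delta_2^2}-\frac{\sigma_c}{\delta_3^2}-\frac{16V_1}{\varepsilon^2\,[\,2(\mu-\delta_2)-\varepsilon(\bar c+\delta_3)\,]^2}.$$

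**Proof.** Put $\lambda=\sqrt{\mu^2-2\bar cb}$. Then $\lambda\geqslant\mu/\sqrt2$ and $r=(\mu-\lambda)/\bar c$.

*First statement.* Since $H'(x^*)=0$, we have $\|F'(x^*)\|=b$. Also $F''(x^*)\geqslant\mu I$, and $F''$ has Lipschitz constant $\bar c$. Hence $F''(x)\geqslant(\mu-\bar c\|x-x^*\|)I$, so $F$ is strictly convex on $B$ and has at most one local minimizer there.

The inequality $b/t+\bar ct/2<\mu$ holds between the roots $(\mu\pm\lambda)/\bar c$, in particular for $r<t<\mu/\bar c$. By the Lemma, $\bar x$ exists and $\|\bar x-x^*\|<t$ for every such $t$. Thus $\|\bar x-x^*\|\leqslant r$ and $\ell\geqslant\mu-\bar cr=\lambda$.

*The probability estimate.* For $\gamma,\eta>0$ let

$$Z=\frac{\|h'_x(\bar x,\xi)\|^2}{\gamma^2}+\frac{\|h''_{xx}(\bar x,\xi)-F''(\bar x)\|^2}{\eta^2}+\frac{(c(\xi)-\bar c)^2}{\delta_3^2}.$$

As $F'(\bar x)=0$, Markov's inequality gives

$$P\{Z<1\}\geqslant1-EZ=1-\frac{V_1}{\gamma^2}-\frac{V_2}{\eta^2}-\frac{\sigma_c}{\delta_3^2}.\tag{4}$$

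Fix $\xi$ with $Z<1$, outside the null set of condition 4. Choose $a,s,w>0$ with $a^2+s^2+w^2=1$ such that the three terms of $Z$ are less than $a^2$, $s^2$, $w^2$, respectively. Apply the Lemma to $h(\cdot,\xi)$ at $\bar x$, with $\beta=\ell-s\eta$ and $L=\bar c+w\delta_3$. It gives a solution of (2) within distance $t$ of $\bar x$ whenever

$$0<t<\frac{\lambda}{\bar c}\qquad\text{and}\qquad S:=\frac{a\gamma}{t}+s\eta+\frac{(\bar c+w\delta_3)t}{2}\leqslant\ell.\tag{5}$$

The first requirement keeps the ball inside $B$, because $r+\lambda/\bar c=\mu/\bar c$. It remains to choose $\gamma$, $\eta$ and $t$.

*Second statement.* Write $d=\mu-\delta_2$ and take

$$\gamma=\frac{d^2}{4(\bar c+\delta_3)},\qquad\eta=\frac{\delta_2}{\sqrt\kappa},\qquad t=\frac{d}{\sqrt2\,(\bar c+\delta_3)}<\frac{\lambda}{\bar c}.$$

Then the right side of (4) is $p(\kappa)$, and $S\leqslant(1+a)d/\sqrt8+s\eta$. For $\kappa=\mu^2/\ell^2$ this gives

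$$S\leqslant\frac d{\sqrt2}+\frac{\ell}{\mu}\,\delta_2\leqslant\frac{\ell}{\mu}\,(d+\delta_2)=\ell .$$

If $\ell\geqslant\mu$, then $p(\mu^2/\ell^2)\geqslant p(1)$, so $\kappa=1$ is allowed. If $\delta_2\leqslant\mu/2$, take $\kappa=1$. Then $d\geqslant\delta_2$, and $a+\sqrt8\,s\leqslant3$ by Cauchy's inequality, so

$$S\leqslant\frac{(1+a)(d-\delta_2)+(1+a+\sqrt8\,s)\delta_2}{\sqrt8}\leqslant\frac{2(d-\delta_2)+4\delta_2}{\sqrt8}=\frac\mu{\sqrt2}\leqslant\ell .$$

*Third statement.* Write $\tau=\varepsilon/2$, $\nu=\mu-\bar c\tau$ and $T=\varepsilon-r\leqslant2\tau$, and take

$$\gamma=\tau(\nu-\delta_2-\tau\delta_3)>0,\qquad\eta=\delta_2,\qquad t=aT.$$

The right side of (4) is the asserted bound, and $t+r\leqslant\varepsilon$, so it suffices to check (5). The hypothesis on the bias reads $b\leqslant\tau\nu$, that is,

$$\lambda^2\geqslant\nu^2+\bar c^{\,2}\tau^2.\tag{6}$$

The number $\lambda-\bar cT=\mu-\bar c\varepsilon=\nu-\bar c\tau$ lies in $(0,\lambda)$, so $0<t<T<\lambda/\bar c$. By (6),

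$$\bar cT(2\lambda-\bar cT)=\lambda^2-(\nu-\bar c\tau)^2\geqslant2\bar c\tau\nu,\qquad\text{whence}\qquad\frac{\nu\tau}{T}+\frac{\bar cT}{2}\leqslant\lambda.\tag{7}$$

Since $aw\leqslant1/2$ and $T\leqslant2\tau$, we have $wt/2\leqslant T/4\leqslant\tau^2/T$. The terms of $S$ containing $\delta_3$ therefore have a nonpositive sum. As $0<\delta_2<\nu$,

$$S\leqslant(\nu-\delta_2)\frac\tau T+\delta_2s+\frac{\bar caT}{2}\leqslant\max\left\{\frac{\nu\tau}{T}+\frac{\bar cT}{2},\;\nu s+\bar c\tau a\right\}\leqslant\lambda\leqslant\ell .$$

The first entry of the maximum is bounded by (7), and the second by Cauchy's inequality and (6). ∎

The rest of the paper compares this theorem with the statement printed in [2]. It is not needed for the proof. In all examples $n=1$.

**Remark 1 (the factor $\kappa$).** In [2] the bound $p(1)$ is asserted for all $\delta_2<\mu$. The estimate of the inverse Hessian used there requires $\ell\geqslant\mu$, although only $\ell\geqslant\mu/2$ is established. One can repair that argument by assuming $\ell\geqslant\mu$, or by working with $\mu/2$, which forces $\delta_2<\mu/2$ and worsens the bound. Our theorem gives the printed bound $p(1)$ in both cases.

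In general $p(1)$ is not a lower bound. Let $1/\sqrt2\leqslant\theta<1$, $0<q<1$ and

$$H(x)=\frac{(x-1+\theta)^2}{2},\qquad h(x,\xi)=\frac{\xi x^2}{2}+\frac{x^3}{6},$$

where $\xi=0$ with probability $q$ and $\xi=\theta/(1-q)$ otherwise. Conditions 1–6 hold with

$$x^*=1-\theta,\qquad m=\mu=c(\xi)=1,\qquad b=\frac{1-\theta^2}{2}.$$

Here $\bar x=0$, $\ell=\theta$, $V_1=\sigma_c=0$ and $V_2=\theta^2q/(1-q)$. As $x^3/6$ has no local minimizer, (2) is solvable with probability exactly $1-q$. For $\theta=3/4$, $q=1/4$, $\delta_2=9/10$ this probability is $3/4$, whereas $p(1)=83/108>3/4$.

More generally, $p(\kappa)\leqslant1-q$ forces $\kappa\geqslant(1-q)\delta_2^2/\theta^2$. Letting $q\to0$ and $\delta_2\to1$, we see that for each ratio $\ell/\mu\in[1/\sqrt2,1)$ no factor smaller than $\mu^2/\ell^2$ works for all $\delta_2$.

**Remark 2 (condition 6 and statement 1).** Condition 6 is printed in [2] with $\mu/(4\bar c)$, but the proof there uses $\mu^2/(4\bar c)$. The square is needed. The functions $H=x^2/10$ and $h=x/20+x^2/10+x^3/6$ satisfy the printed condition, yet $h$ has no stationary point.

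The inclusion $B\subset U$, that is $\delta\geqslant\mu/\bar c$, is used tacitly in [2]. Without it the conditions say nothing about $h$ on part of $B$, and uniqueness can fail.

Under the root in statement 1), the coefficient of $\bar cb/\mu^2$ is printed as 1 and proved as 4. Our coefficient 2 gives a sharper bound than 4. In the example of Remark 1 we have $\|\bar x-x^*\|=r$, so 2 cannot be lowered.

**Remark 3 (statement 3).** We allow $\varepsilon<\mu/\bar c$, while [2] requires $\varepsilon<\mu/(2\bar c)$. Our square bracket is the one obtained in the proof in [2], where Tchebycheff's inequality requires it to be positive. The printed statement has $\bar c$ in place of $\bar c+\delta_3$ and does not mention positivity.

Neither $\delta_3$ nor positivity can be dropped. Let

$$H(x)=\frac{x^2}{2},\qquad h(x,\xi)=\frac{x^2}{2}+\xi\left(x+\frac{x^3}{3}\right),$$

where $\xi=\pm1$ with probability $q/2$ each and $\xi=0$ otherwise. Then $\mu=1$, $\bar x=x^*=0$, $b=V_2=0$, $V_1=q$, $\bar c=2q$ and $\sigma_c\leqslant4q$. For $\xi=\pm1$ there is no stationary point, so (2) is solvable with probability $1-q$.

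Take $\delta_2=1/2$ and $\varepsilon=\delta_3=10$. With the printed bracket, and also with our bracket (which is now negative), the bound would be at least $1-q/5-O(q^2)$. This exceeds $1-q$ for small $q$.
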